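\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb}
    \def\A{\mathsf A}
    \def\C{\mathsf C}
    \def\G{\mathsf G}
    \def\T{\mathsf T}
    \def\le{\leqslant}
    \def\ge{\geqslant}
    \def\EE{\mathbb E}
    \def\PP{\mathbb P}
    \def\RR{\mathbb R}
    \def\one{\mathbf 1}
    \def\Bal{\mathcal B}
    \DeclareMathOperator{\per}{per}

    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Frequency Coding over Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
    When DNA strands are too short to be indexed, data can be stored in how
    often each of the $4^\ell$ strings of length $\ell$ occurs in the pool.
    With $R$ noiseless reads per string, a string carries about $\log_4 R$
    bits.  Recent works give achievable rates under substitution errors,
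    where the channel matrix is a Kronecker power.  A sequencer that may turn
    GATTACA into GATACA or GATTCACA has no such structure, and insertions and
    deletions were left open.

    We show that if reads are cut off after $\ell'$ nucleotides, where $\ell
    < \ell' \le \ell + o(\ell)$, then a string carries $\max\{0, \log_4 (R
    \Gamma^\ell)\} + o(\ell)$ bits.  This holds, with a polynomial-time
    scheme and a strong converse, for every sequencer that independently
    replaces each nucleotide by a random word, subject to a positivity and an
    invertibility condition.  The constant $\Gamma$ is given by a $4 \times
    4$ determinant and a limit of permanents.  We evaluate it explicitly for
    the Davey--MacKay insertion--deletion--substitution channel with positive
    error rates, whose ordinary Shannon capacity is unknown.  For the same
    channel without a cutoff, we achieve a slightly larger explicit rate.
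    That rate is optimal among pools in which no balanced string is
    exponentially underrepresented, and its penalty is optimal to first order
    in the error rates among all pools.
\end{abstract}

\section{Introduction}

    A DNA pool is an unordered collection of strands, which the receiver
    accesses by drawing $N$ of them at random.  Let every strand have length
    $\ell$ over the alphabet $\Sigma \coloneqq \{\A, \C, \G, \T\}$.  In the
    short-strand regime, the number of reads per string,
    \[ R \coloneqq N / 4^\ell, \]
    is exponentially large in $\ell$.  The message is then carried by the
    frequency vector $F\colon \Sigma^\ell \to [0, 1]$ of the pool.

    A count of size $R$ fluctuates by $\sqrt R$, so each string should be
    worth $\log_2 \sqrt R = \log_4 R$ bits.  For noiseless reads this was
    conjectured by Shomorony and Heckel \cite{ShH22}.  It was proved by
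    Gerzon, Shomorony, and Weinberger \cite{GSW25} in part of the regime and
    by Tamir, Weinberger, and Guill\'en i F\`abregas \cite{TWG25} in all of
    it.  Su, Wang, and Guruswami \cite{SWG26} reached this rate with low
    complexity throughout the regime.

    Less is known about noisy reads.  Suppose that each nucleotide passes
    through a $4 \times 4$ substitution channel $V$.  Gerzon, Shomorony, and
    Weinberger \cite{GSW26} showed that the pool loses at most $-\log_2
    \lvert \det V^{\otimes\ell} \rvert$ bits, to leading order, when the
    channel is well conditioned and $N < 4^{3\ell/2}$.  Their converse is the
    noiseless one.  For the symmetric channel with error rate $p$, the
    Fourier scheme of \cite{SWG26} stores
    \begin{equation}
        \log_4 R - \ell + \tfrac32 \ell \log_4 \delta,
        \qquad \delta \coloneqq 1 - 4p/3,                         \label{swg}
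    \end{equation}
    bits per string.  Concatenated codes for symmetric channels of positive
    zero-undetected-error capacity were studied in \cite{TWG26}.

    All of these results assume that the $i$th letter of a read comes from
    the $i$th letter of the strand.  Real reads also contain insertions and
    deletions \cite{HMG19}.  These destroy the Kronecker structure, and
    \cite{GSW26} poses them as an open direction.  One might not expect a
    formula here, as the ordinary capacity of even the deletion channel is
    unknown \cite{ChR21}.  In this paper we show that frequency coding does
    have one.

    Following Dobrushin \cite{Dob67}, let the sequencer independently replace
    each letter $a$ by a random word $v$, possibly empty, with probability
    $w(v|a)$.  We call $v$ a \emph{piece}.  The read is the concatenation of
    the pieces, and $W(y|x)$ is the probability that $x$ is read as $y$.  Two
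    square matrices will matter:
    \[
        V \coloneqq [w(b|a)]_{b, a \in \Sigma}, \qquad
        W_\ell \coloneqq [W(y|x)]_{y, x \in \Sigma^\ell}.
    \]
    We call the sequencer \emph{regular} if the following hold.
    \begin{itemize}
        \item $\det V \ne 0$.
        \item For some constant $L$, we have $w(v|a) \le L\, w(v'|a')$ for
              all letters $a, a'$ and all words $v, v'$ of equal length that
              differ in at most one position.
        \item If a piece can be longer than $1$, it can have length $2$.
    \end{itemize}

    Many sequencers run for a preset number of cycles.  We say that a
    sequencer has a \emph{cutoff} if it reports only the first $\ell'$
    letters of longer reads, where $\ell < \ell' \le \ell + o(\ell)$.

    Write $\log_4^+ \coloneqq \max\{0, \log_4\}$.  We say that $b$ bits per
    string are \emph{achievable} if a low-complexity scheme stores $b -
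    o(\ell)$ with vanishing error probability.  We say that $b$ is an
    \emph{upper bound} if every code whose error probability is bounded away
    from $1$ stores at most $b + o(\ell)$.

    \begin{theorem}[main theorem, with cutoff]             \label{thm:cutoff}
        For every regular sequencer, the limit
        \[ \kappa \coloneqq \lim_{\ell\to\infty}
            (\per W_\ell)^{1 / (\ell 4^\ell)} \]
        exists, where $\per$ is the permanent.  Put
        \[ \Gamma \coloneqq \lvert \det V \rvert^{1/2} / \kappa. \]
        If the sequencer has a cutoff, then, in the entire short-strand
        regime, $\log_4^+ (R \Gamma^\ell)$ bits per string is both achievable
        and an upper bound.
    \end{theorem}

    For the symmetric substitution channel with $0 < p < 3/4$, the cutoff is
    never reached, $\kappa = 1$, and $\Gamma = \delta^{3/2}$.  So the term
    $-\ell$ can be dropped from \eqref{swg}, and what remains is optimal.

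    Our main example is the channel of Davey and MacKay \cite{DaM01}, with
    rates that may depend on the letters.  Facing a letter $a$, it does one
    of three things.  It inserts $b$ with probability $\nu(b)$ and faces $a$
    again; it deletes $a$ with probability $d(a)$; or it reads $a$ as $b$
    with probability $S(b|a)$.  Here
    \[ V(b|a) = S(b|a) + \nu(b) d(a). \]
    We call this sequencer \emph{standard} if all entries of $\nu$, $d$, and
    $S$ are positive and $\det V \ne 0$.  Standard sequencers are regular.
    Let $s$ range over the vectors in $(0, \infty)^\Sigma$ with $d \cdot s <
    1$, and put
    \begin{equation}
        q_s \coloneqq \frac{\nu + S s}{1 - d \cdot s}
        = \nu + \frac{V s}{1 - d \cdot s}, \qquad
        \theta_s \coloneqq \sum_b \frac{\nu(b)^2}{q_s(b)}.          \label{q}
    \end{equation}

    \begin{theorem}[explicit formula]                     \label{thm:formula}
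        For a standard sequencer,
        \[ \kappa = \min_s \prod_a \Bigl( \frac{q_s(a)}{s_a} \Bigr)^{1/4}. \]
        In the symmetric case, where $\nu(b) = \iota/4$, $d(a) = d$, and $S$
        is $1 - \iota - d$ times the symmetric channel with error rate $p <
        3/4$,
        \begin{equation}
            \Gamma = \frac
                {\sqrt{(1-\iota)(1-d)}\; \bigl( (1-\iota-d) \delta \bigr)^{3/2}}
                {\bigl( \sqrt{(1-\iota)(1-d)} + \sqrt{\iota d} \bigr)^2}.
                                                            \label{symmetric}
        \end{equation}
    \end{theorem}

    For small error rates, \eqref{symmetric} reads
    \begin{equation}
        -\ln \Gamma = \bigl( \sqrt\iota + \sqrt d \bigr)^2 + 2p
        + O\bigl( (\iota + d + p)^2 \bigr).                     \label{first}
    \end{equation}
    Thus insertions and deletions at the same small rate together cost about
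    four times as much as either would alone.

    Without a cutoff, the receiver also sees reads that are too long by a
    constant fraction of $\ell$, and these turn out to be useful.  Call a
    string \emph{balanced} if each letter occurs $\ell/4 \pm \ell^{2/3}$
    times in it.  Call a code \emph{well mixed} if all its frequency vectors
    are at least $4^{-\ell} e^{-o(\ell)}$ on all balanced strings.  This is
    automatic if, for instance, a fraction $\ell^{-100}$ of the pool consists
    of uniformly random strands.

    \begin{theorem}[main theorem, without cutoff]            \label{thm:full}
        Consider a standard sequencer that reports whole reads.  Put
        \[
            \Gamma_* \coloneqq \lvert \det V \rvert^{1/2} \max_s\,
            (1 - \theta_s)^{-5/4}
            \prod_a \Bigl( \frac{s_a}{q_s(a)} \Bigr)^{1/4} > \Gamma.
        \]
        The following hold in the entire short-strand regime.

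        (a) $\log_4^+ (R \Gamma_*^\ell)$ bits per string are achievable, by a
        well-mixed code.

        (b) $\log_4^+ (R \Gamma_*^\ell)$ is an upper bound for well-mixed
        codes.

        (c) There are absolute constants $C_0, \eta_0 > 0$ such that, if
        $\eta \coloneqq \max_a (1 - S(a|a)) \le \eta_0$, then
        \[ \log_4^+ (R \Gamma^\ell) + C_0\, \eta^{6/5} \ln(1/\eta)\, \ell \]
        is an upper bound for all codes.
    \end{theorem}

    To summarize, the problem with a cutoff is solved up to $o(\ell)$ bits
    per string.  The problem without a cutoff is solved to the same precision
    for well-mixed codes.  For arbitrary codes we do not determine the exact
    answer, but (a) and (c) show that the first-order term of \eqref{first}
    is still the right one.  At $\iota = d = p = 1\%$, the penalties given by
    $\Gamma$ and $\Gamma_*$ are about $0.0436 \ell$ and $0.0435 \ell$ bits
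    per string.

    The reason a formula exists is a dimension count.  Almost all $4^\ell$
    coordinates of $F$ must carry data.  A strand that loses $j$ letters
    passes through a space of dimension only $4^{\ell-j}$, so strands with
    many deletions add noise but almost no signal.  Insertions, on the other
    hand, can be undone by a change of basis.  With a cutoff this change is
    triangular.  Without one it is orthogonal, and it takes the place of the
    Fourier transform in \cite{SWG26}.

    Several tools are borrowed.  The orthogonal change of basis is an
    instance of the M\"obius transformations of Fock space due to Voiculescu
    \cite{Voi85}; see also \cite{DaP98}.  Even-Zohar, Lakrec, and Tessler
    \cite{ELT20} used a related splitting of words to diagonalize the
    covariance of subsequence counts.  Converses by covering are standard for
    permutation channels \cite{TaP23}, and so is the estimation of permanents
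    by matrix scaling \cite{LSW00}.

    Section~\ref{sec:back} fixes the model and the notation.
    Section~\ref{sec:scheme} gives a scheme and a converse that apply to any
    sequencer.  Sections \ref{sec:cutoff}, \ref{sec:formula}, and
    \ref{sec:full} prove Theorems \ref{thm:cutoff}, \ref{thm:formula}, and
    \ref{thm:full}, respectively.

\section{Background}                                         \label{sec:back}

\subsection{Mathematical Model}

    We use the sampling model of \cite{SWG26}.  Put $n \coloneqq 4^\ell$.  A
    code assigns a probability vector $F$ on $\Sigma^\ell$ to each message,
    and the message is uniformly distributed.  The receiver knows the
    sequencer and sees $N$ independent samples from $WF$, shortened to
    $\ell'$ letters if there is a cutoff.  The number of bits per string is
    the $\log_2$ of the number of messages, divided by $n$.

    The sequencer is fixed, $\ell \to \infty$, and $(\ln R) / \ell$ tends to
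    a positive constant.  This is the short-strand regime.  Implied
    constants, including the generic constant $C$, may depend on the
    sequencer and on this limit unless we say otherwise.

    A scheme has low complexity if encoding and decoding take $N^{O(1)}$
    arithmetic operations, using a precomputed table of $N^{O(1)}$ real
    numbers.

\subsection{Words and Large Subspaces}

    We identify a vector $P$ indexed by words with the formal series $\sum_y
    P(y) y$, and we multiply series by concatenating words.  The empty word
    is $1$.  A rule $a \mapsto u_a$ from letters to series extends to the
    linear map
    \[ x_1 \dotsm x_m \mapsto u_{x_1} \dotsm u_{x_m}, \]
    which we call \emph{letterwise}.  For example, $W$ is the letterwise map
    $a \mapsto w_a \coloneqq \sum_v w(v|a) v$.  For a $4 \times 4$ matrix
    $T$, we write $Ta$ for $\sum_b T(b|a) b$.

    The Euclidean norm is $\|P\|$.  For a nonnegative weight $Q$,
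    \[ \|P\|_Q^2 \coloneqq \sum_y P(y)^2 / Q(y), \]
    where the sum is over the domain of $Q$ and $0/0 \coloneqq 0$.  The
    indicator vector of a set $A$ is $\one_A$.

    A subspace of $\RR^{\Sigma^\ell}$ is \emph{large} if its codimension is
    $o(n)$.  We may impose $o(n)$ further linear conditions on a large
    subspace and it stays large.  Throughout, $t \coloneqq \lceil \ln \ell
    \rceil$.  Note that there are only $o(n/t)$ words of length at most $\ell
    - t$.

    The first lemma makes the dimension count precise.  It says that constant
    terms, which represent deletions, do not affect typical singular values.

    \begin{lemma}                                          \label{lem:affine}
        Fix an invertible $4 \times 4$ matrix $T$ and numbers $c_a$.  Let $D$
        be the letterwise map $a \mapsto c_a + Ta$.  For all $G$ in a large
        subspace, $DG$ is supported on words with lengths in $(\ell - t,
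        \ell]$, and
        \[ \|DG\|^2 = \lvert \det T \rvert^{\ell/2} e^{\pm o(\ell)} \|G\|^2. \]
    \end{lemma}

    \begin{IEEEproof}
        The logarithm of a uniformly chosen singular value of
        $T^{\otimes\ell}$ is a sum of $\ell$ iid terms of mean $\frac14 \ln
        \lvert \det T \rvert$.  By the law of large numbers, the claimed
        estimate holds for $\|T^{\otimes\ell} G\|^2$ on a large subspace.

        Since $T$ is invertible, $D = D' T^{\otimes\ell}$ for a letterwise
        map $D'\colon b \mapsto c'_b + b$.  The part of $D'$ that removes no
        letter is the identity.  The part that removes $j$ letters has norm
        at most $\binom\ell j C^j$, which is $e^{o(\ell)}$ for $j < t$.  We
        impose the $o(n)$ conditions that $DG$ vanish on words of length at
        most $\ell - t$.  Words of different lengths are orthogonal, so the
        lemma follows.
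    \end{IEEEproof}

\section{A Scheme for Any Sequencer}                       \label{sec:scheme}

    In this section, $W$ is any channel from $\Sigma^\ell$ to a countable
    set, and $g > 0$ is a constant.  We reduce both directions of the problem
    to estimating singular values, beginning with achievability.

    \begin{proposition}                                    \label{pro:direct}
        Let $A \subset \Sigma^\ell$ have size $n - o(n)$.  Let $\Omega$ be a
        set of $N^{O(1)}$ outputs, and let $Q$ be a positive weight on
        $\Omega$ such that $W \one_A \le Q$ there.  Suppose that
        \[
            \|WG\|_Q^2 \ge \sigma^2 \|G\|^2, \qquad
            \sigma^2 = g^\ell e^{-o(\ell)},
        \]
        on a large subspace.  Then $\log_4^+ (R g^\ell)$ bits per string are
        achievable, by frequency vectors that are at least $1/(2n)$ on $A$.
    \end{proposition}

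    The proof occupies the next three subsections.  It combines pivoted
    Gram--Schmidt \cite{BuG65} with successive cancellation and the
    median-of-means estimator.

\subsection{Sender Side}

    We first choose the strings that will carry data.  Restrict the large
    subspace to vectors supported on $A$.  The result $U$ has dimension at
    least $(1 - \zeta) n$, where $1/\ell \le \zeta = o(1)$.  Let $W_x$ be the
    column of $W$ indexed by $x$, restricted to $\Omega$, and use the inner
    product of $\|\cdot\|_Q$.

    Put $r \coloneqq \lfloor (1 - 2\zeta) n \rfloor$.  For $j = 1, \dotsc,
    r$, let $\Pi_j$ project onto the orthogonal complement of $W_{x_1},
    \dotsc, W_{x_{j-1}}$.  Pick $x_j \in A$ to maximize the norm of $z_j
    \coloneqq \Pi_j W_{x_j}$.  The vectors $G \in U$ with $\Pi_j W G = W G$
    form a space of dimension at least $\zeta n$.  Hence $\sum_{x\in A}
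    \|\Pi_j W_x\|_Q^2 \ge \zeta n \sigma^2$, and so
    \begin{equation}
        \|z_j\|_Q^2 \ge \sigma^2 / \ell.                        \label{pivot}
    \end{equation}

    The number of quantization levels is
    \[ \Lambda \coloneqq \lfloor \sigma \sqrt R / (16 \ell^2) \rfloor. \]
    If $\Lambda < 2$ there is nothing to prove.  The message is a list of
    integers $\mu_j \in [0, \Lambda)$ for $j \le r - \lceil r/\ell \rceil$.
    The sender chooses the remaining integers $\mu_j \in [0, \ell\Lambda]$ so
    that $\mu_1 + \dotsb + \mu_r = r \Lambda$.  The pool consists of
    $\Lambda$ copies of every string in $A$, plus $\mu_j$ more copies of each
    $x_j$.

    The pool always has $M \coloneqq (|A| + r) \Lambda \le 2 n \Lambda$
    strands, and
    \begin{equation}
        \frac{1}{2n} \one_A \le F \le \frac{2\ell\Lambda}{M} \one_A.
                                                                 \label{flat}
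    \end{equation}
    It stores $(1 - o(1)) \log_2 \Lambda = \log_4 (R g^\ell) - o(\ell)$ bits
    per string.

\subsection{Receiver Side}

    The receiver gives each read $y \in \Omega$ the scores
    \[ \phi_j(y) \coloneqq \frac{M z_j(y)}{Q(y) \|z_j\|_Q^2},
        \qquad j = 1, \dotsc, r, \]
    and gives all other reads the score $0$.  Since $z_j$ is orthogonal to
    $W_{x_i}$ for $i < j$, a random read $Y$ satisfies
    \begin{equation}
        \EE \phi_j(Y) = c_{j0} + \mu_j + \sum_{i>j} c_{ji} \mu_i,
                                                             \label{triangle}
    \end{equation}
    where the coefficients $c_{ji}$ do not depend on the message.

    The receiver forms $\ell^2$ disjoint batches of $\lfloor N/\ell^2
    \rfloor$ reads.  It estimates $\EE \phi_j(Y)$ by the median of the batch
    averages.  It then solves \eqref{triangle} for $\mu_r, \mu_{r-1}, \dotsc,
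    \mu_1$ in this order, rounding each to the nearest integer.  With the
    scores and coefficients tabulated, this takes $O(nN)$ operations.

\subsection{Error Probability Analysis}

    Decoding is correct if every median is off by less than $1/2$.  By
    \eqref{flat} and \eqref{pivot},
    \[
        \EE \phi_j(Y)^2 \le \frac{2 \ell \Lambda M}{\|z_j\|_Q^2}
        \le \frac{4 n \ell^2 \Lambda^2}{\sigma^2}.
    \]
    A batch average therefore has variance at most $8 \ell^4 \Lambda^2 / (R
    \sigma^2) \le 1/32$.  By Chebyshev's inequality, it is off by $1/2$ or
    more with probability at most $1/8$.  By Hoeffding's inequality, the same
    happens to the median with probability $e^{-\Omega(\ell^2)}$.  A union
    bound over the $r \le 4^\ell$ indices finishes the proof of
    Proposition~\ref{pro:direct}.

\subsection{The Converse}

    Let $\Bal$ be the set of balanced strings, so that $|\Bal| = n - o(n)$.
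    For a set $A \subset \Sigma^\ell$, consider the property that
    \begin{equation}
        \|WG\|_{W\one_A}^2 \le g^\ell e^{o(\ell)} \|G\|^2
        \quad \text{on a large subspace.}                     \label{limited}
    \end{equation}

    \begin{proposition}                                  \label{pro:converse}
        (i) Suppose that \eqref{limited} holds for every $A$ with $|A| \ge
        n/\ell$, with $o(\cdot)$ terms that do not depend on $A$.  Then
        $\log_4^+ (R g^\ell)$ is an upper bound for all codes.

        (ii) Suppose that \eqref{limited} holds for $A = \Bal$.  Then
        $\log_4^+ (R g^\ell)$ is an upper bound for well-mixed codes.
    \end{proposition}

    \begin{IEEEproof}
        Mix every codeword with the uniform distribution, giving the latter
        weight $N^{-2}$.  This changes the error probability by at most
        $1/N$, and now all frequencies lie in $[N^{-3}, 1]$.  Sort the
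        codewords into $O(\ell)^n$ cells according to the vector $\lceil
        \log_2 F \rceil$.  Fix a cell and a codeword $F_0$ in it.  Every
        codeword in the cell is an entrywise product $F_0 G$ with $1/2 \le G
        \le 2$.

        We bound the singular values of the map $G \mapsto W(F_0 G)$ in the
        norm $\|\cdot\|_{WF_0}$.  All of them are at most $1$, because
        Cauchy--Schwarz gives $\|W(F_0 G)\|_{WF_0}^2 \le \sum_x F_0(x)
        G(x)^2$.

        Next, let $A$ consist of the $\lceil n/\ell \rceil$ most frequent
        strings of $F_0$.  Let $\lambda \le \ell/n$ be the smallest of their
        frequencies.  If $G$ vanishes on $A$, then $\|F_0 G\| \le \lambda
        \|G\|$.  In case (i) we use $WF_0 \ge \lambda W \one_A$, and in case
        (ii) we use $WF_0 \ge e^{-o(\ell)} n^{-1} W \one_\Bal$.  Either way,
        \eqref{limited} applied to $F_0 G$ gives
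        \[ \|W(F_0 G)\|_{WF_0}^2 \le g^\ell e^{o(\ell)} \|G\|^2 / n \]
        for $G$ in a large subspace.

        Since $\|G\| \le 2 \sqrt n$, the vectors $WF$ of the cell lie in an
        ellipsoid with $n$ semi-axes $a_i \le 2 \sqrt n$.  By the min-max
        principle, all but $o(n)$ of them satisfy $a_i^2 \le g^\ell
        e^{o(\ell)}$.  Choose a maximal set of codewords in the cell whose
        images are pairwise at least $R^{-1/2}$ apart, and call them centers.
        The balls of radius $R^{-1/2}/2$ around these images are disjoint.
        They lie in the ellipsoid with semi-axes $(2 a_i^2 +
        1/(2R))^{1/2}$.  Comparing volumes, the cell has at most $\prod_i (2
        + 8 R a_i^2)^{1/2}$ centers.  The total number $H$ of centers in all
        cells thus satisfies
        \[ \log_2 H \le n \log_4^+ (R g^\ell) + o(n\ell). \]

        Every codeword $F$ has a center $F'$ in its cell with
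        \[ \chi^2(WF \,\|\, WF') \le 2 \|WF - WF'\|_{WF_0}^2 \le 2/R. \]
        For $N$ reads, $1 + \chi^2$ is then at most $(1 + 2/R)^N \le e^{2n}$.
        By Cauchy--Schwarz, the decoding region $E_F$ satisfies $\PP_F(E_F)
        \le e^n \PP_{F'}(E_F)^{1/2}$.  The regions are disjoint, so the
        numbers $\PP_{F'}(E_F)$ sum to at most $H$.  With $m$ messages, the
        average probability of correct decoding is therefore at most $e^n
        \sqrt{H/m}$.  If this is bounded away from $0$, then $\log_2 m \le
        \log_2 H + O(n)$.
    \end{IEEEproof}

\section{Frequency Coding with a Cutoff}                   \label{sec:cutoff}

    In this section we prove Theorem~\ref{thm:cutoff}.  We show that the
    weight $W \one_A$, which measures the sampling noise, is about
    $\kappa^\ell$.  We then show that the squared singular values, which
    measure the signal, are about $\lvert \det V \rvert^{\ell/2}$.  Put $k
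    \coloneqq \max\{t, \ell' - \ell\} = o(\ell)$, or $k \coloneqq t$ if there
    is no cutoff.

\subsection{The Noise}                                      \label{sec:noise}

    This subsection only needs each $w(\cdot|a)$ to sum to at most $1$.  We
    will use this freedom in Section~\ref{sec:arbitrary}.

    By regularity, all entries of $V$ are positive, and so are those of
    $W_\ell$.  Sinkhorn's theorem \cite{Sin64} says that a positive square
    matrix can be written as
    \begin{equation}
        W_\ell(y|x) = e^{\alpha(x) + \beta(y)} B(y|x)        \label{sinkhorn}
    \end{equation}
    with $B$ doubly stochastic.  Put $f_\ell \coloneqq \EE \alpha + \EE
    \beta$, where the averages are over uniform strings.  Since relative
    entropy is nonnegative,
    \[
        f_\ell = \max_{B'} \frac1n \sum_{x,y}
        B'(y|x) \ln \frac{W_\ell(y|x)}{B'(y|x)} \le 0,
    \]
    the maximum being over doubly stochastic $B'$.  We have $W_{\ell+m} \ge
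    W_\ell \otimes W_m$ entrywise, so $f_{\ell+m} \ge f_\ell + f_m$.  By
    Fekete's lemma, $f_\ell / \ell$ converges.

    Every doubly stochastic $n \times n$ matrix has permanent between
    $n!/n^n$ and $1$ \cite{Ego81,Fal81}.  Hence $\ln \per W_\ell = n f_\ell +
    O(n)$.  So $\kappa$ exists, and $f_\ell = \ell \ln \kappa + o(\ell)$.

    By regularity, changing one letter of $x$ or $y$ changes $W(y|x)$ by a
    factor of at most $L$.  The same is then true of $W \one_A(y)$ for any
    $A$, and of
    \begin{align*}
        e^{\alpha(x)} &= \textstyle\sum_y W_\ell(y|x) e^{-\beta(y)}, \\
        e^{\beta(y)} &= \textstyle\sum_x W_\ell(y|x) e^{-\alpha(x)}.
    \end{align*}
    We apply McDiarmid's bounded differences inequality \cite{McD89} with
    deviation $h \coloneqq \ell^{3/4} k^{1/4} = o(\ell)$.  Each of $\alpha$,
    $\beta$, and $\ln W \one_A$ is within $h$ of its mean on all but a
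    fraction
    \[ \xi \coloneqq e^{-\Omega(\sqrt{k\ell})} \]
    of $\Sigma^\ell$.  Note that $\xi\, 4^k \to 0$ and $\xi\, t \ell^t \to
    0$.  Call an input $x$ \emph{typical} if $|\alpha(x) - \EE \alpha| \le
    h$, and an output $y \in \Sigma^\ell$ typical if $|\beta(y) - \EE \beta|
    \le h$.  Let $A_0$ be the set of typical inputs.

    \begin{lemma}                                           \label{lem:noise}
        (a) We have $W \one_{A_0}(y) \le \kappa^\ell e^{o(\ell)}$ for all
        typical $y$, and for all but $o(n)$ words $y$ with lengths in $(\ell
        - t, \ell]$.

        (b) Let $|A| \ge n/\ell$.  Then $W \one_A(y) \ge \kappa^\ell
        e^{-o(\ell)}$ for all but $o(n)$ of the possible reads $y$ with
        lengths in $[\ell - k, \ell + k]$, uniformly in $A$.
    \end{lemma}

    \begin{IEEEproof}
        For typical $x$ and $y$, \eqref{sinkhorn} gives
        \begin{equation}
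            W(y|x) = \kappa^\ell e^{\pm o(\ell)} B(y|x).      \label{typical}
        \end{equation}
        Summing over $x \in A_0$ proves (a) for typical $y$.

        Now let $|y| = \ell - j$ with $j < t$.  Any splitting of $y$ into
        $\ell$ pieces has at least $j$ empty pieces.  Replace the first $j$
        of them by the letter $\A$.  This shows that $W(y|x) \le C^j
        \sum_{y'} W(y'|x)$, where the sum is over the at most $\ell^j$ ways
        to insert $j$ copies of $\A$ into $y$.  So the bound in (a) holds if
        all these $y'$ are typical.  Each atypical $y'$ spoils at most $t
        \ell^t$ words $y$, which proves (a).

        For (b), first let $|y| = \ell$.  The vector $B \one_{A \cap A_0}$
        has entries in $[0, 1]$ and mean at least $1/(2\ell)$.  So at least a
        fraction $1/(4\ell)$ of its entries are at least $1/(4\ell)$.  As
        $2\xi < 1/(4\ell)$, one of these entries belongs to a typical $y$ at
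        which $\ln W \one_A$ is within $h$ of its mean.  By \eqref{typical},
        this mean is at least $\ell \ln \kappa - o(\ell)$.  Hence the bound
        in (b) holds on all but a fraction $\xi$ of $\Sigma^\ell$.

        For the other lengths, let $x^-$ and $y^-$ be the prefixes of length
        $\ell - k$.  If $y$ is a possible read, the last $k$ letters of $x$
        can produce the rest of $y$.  They do so by pieces of lengths $0$ and
        $1$ if $|y| < \ell$, and by pieces of lengths $1$ and $2$ if $|y| >
        \ell$.  Therefore
        \[ W(y|x) \ge C^{-k} W_{\ell-k}(y^-|x^-). \]
        The prefixes of the strings in $A$ form a set of density at least
        $1/\ell$.  We apply the previous paragraph to this set and to
        $W_{\ell-k}$.  The bound fails for at most $\xi\, 4^{\ell+k+1} =
        o(n)$ words $y$.
    \end{IEEEproof}

\subsection{The Signal}

    Let $\bar W$ be the channel $W$ followed by the cutoff.

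    \begin{lemma}                                          \label{lem:signal}
        For all $G$ in a large subspace, $\bar W G$ vanishes on words of
        length at most $\ell - t$, and
        \begin{align*}
            \textstyle\sum_{|y| \le \ell} (\bar W G)(y)^2
            &\ge \lvert \det V \rvert^{\ell/2} e^{-o(\ell)} \|G\|^2, \\
            \|\bar W G\|^2
            &\le \lvert \det V \rvert^{\ell/2} e^{o(\ell)} \|G\|^2.
        \end{align*}
    \end{lemma}

    \begin{IEEEproof}
        Let $d(a)$ be the probability that $a$ gives the empty piece.  Let
        $D$ be the letterwise map $a \mapsto d(a) + Va$.  Since $V$ is
        invertible, there is a letterwise map $I$ with $I(Va) = w_a - d(a)$.
        Then $W = ID$ and
        \[ I(b) = b + (\text{words of length at least } 2), \]
        with absolutely summable coefficients.  Take $G$ in the subspace of
        Lemma~\ref{lem:affine} and put $H \coloneqq DG$.  As $I$ never
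        shortens a word, the first claim follows.  It remains to compare the
        two sums with $\|H\|^2$.

        On words of length $m \le \ell$, the part of $I$ that adds $i$
        letters is a sum of at most $\binom{m+i}{i}$ Kronecker products.  In
        each product, at most $i$ factors differ from the identity, and each
        factor has norm at most $C$.  So this part has norm at most
        \begin{equation}
            \tbinom{\ell+i}{i} C^i.                              \label{adds}
        \end{equation}

        For the lower bound, restrict the inputs and outputs of $I$ to
        lengths in $(\ell - t, \ell]$.  The result is the identity plus a map
        $E$ that increases lengths.  We have $E^t = 0$, and $\|E\| \le e^{O(t
        \ln \ell)}$ by \eqref{adds}.  Hence the inverse $\sum_{j<t} (-E)^j$
        has norm $e^{O(t^2 \ln \ell)} = e^{o(\ell)}$.  The cutoff does not
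        affect these lengths, so the lower bound follows.

        For the upper bound, outputs shorter than $\ell'$ arise by adding at
        most $2k$ letters, and then \eqref{adds} is $e^{o(\ell)}$.

        It remains to treat the outputs of length $\ell'$, which may have
        been cut.  Consider the part of $H$ of length $m$.  Classify the
        terms of $IH$ by the index $i \le m$ of the piece that contains the
        $\ell'$th output letter, and by the visible lengths $l_1 + \dotsb +
        l_i = \ell'$ of the first $i$ pieces.  Each class acts on $H$ as a
        Kronecker product of $m$ factors:
        \begin{itemize}
            \item factor $j < i$ keeps the words of length $l_j$ in $I(b)$;
            \item factor $i$ keeps those of length at least $l_i$ and cuts
                  them to $l_i$ letters;
            \item each later factor sums all coefficients of $I(b)$.
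        \end{itemize}
        Every factor has norm at most $C$.

        For given $m$ and $i$, the classes share their last $m - i$ factors,
        so their sum has rank at most $4^i$.  The ranks for $i \le \ell - t$
        add up to $O(t\, 4^{\ell-t}) = o(n)$, and we impose that these sums
        annihilate $H$.  For $i > \ell - t$, there are $\binom{\ell'-1}{i-1}
        = e^{o(\ell)}$ classes.  Each has at most $3k + 1$ factors other than
        the identity.  Their total norm is $e^{o(\ell)}$, as needed.
    \end{IEEEproof}

\subsection{Putting Them Together}

    For achievability, apply Proposition~\ref{pro:direct} to $\bar W$ with $A
    = A_0$.  Let $\Omega$ be the set of words with lengths in $(\ell - t,
    \ell]$ that obey the bound of Lemma~\ref{lem:noise}(a), and let $Q$ be
    that bound.  On the subspace of Lemma~\ref{lem:signal}, impose that $\bar
    W G$ vanish at the $o(n)$ exceptional words.  Then $\|\bar W G\|_Q^2 \ge
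    \Gamma^\ell e^{-o(\ell)} \|G\|^2$.

    For the upper bound, let $|A| \ge n/\ell$.  We have $\bar W \one_A \ge W
    \one_A$ on words of length at most $\ell'$.  By regularity, every
    possible output of $\bar W$ is also a possible output of $W$.  On the
    subspace of Lemma~\ref{lem:signal}, impose that $\bar W G$ vanish at the
    exceptional words of Lemma~\ref{lem:noise}(b).  Then \eqref{limited}
    holds for $\bar W$ with $g = \Gamma$.
    Proposition~\ref{pro:converse}(i) completes the proof of
    Theorem~\ref{thm:cutoff}.

\section{The Standard Sequencer}                          \label{sec:formula}

    In this section we prove Theorem~\ref{thm:formula}.  Like
    Section~\ref{sec:noise}, the first two subsections remain valid if the
    probabilities sum to less than $1$.

\subsection{Counting Alignments}

    A run of the sequencer is a sequence of steps of the forms ``insert
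    $b$'', ``delete $a$'', and ``read $a$ as $b$'', the last of which is not
    an insertion.  We call it an \emph{alignment}.  Its weight is the product
    of the probabilities of its steps, and $W(y|x)$ is the total weight of
    the alignments that turn $x$ into $y$.  Put
    \[
        Q_s(y) \coloneqq \prod_{j=1}^{|y|} q_s(y_j) \Big/
        \prod_a s_a^{\ell/4}.
    \]

    \begin{lemma}                                           \label{lem:align}
        (a) For fixed $s$, we have $W \one_\Bal \le e^{o(\ell)} Q_s$.

        (b) Fix $K \ge 1$.  For all $y$ with $\ell/2 \le |y| \le K\ell$,
        \[ W \one_\Bal(y) \ge e^{-o(\ell)} \min_s Q_s(y), \]
        and the minimum is attained in a compact set that does not depend on
        $\ell$ or $y$.
    \end{lemma}

    \begin{IEEEproof}
        (a) Give each step that consumes a letter $a$ the extra factor $s_a$.
        Sum over all step sequences with output $y$, whatever their input or
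        last step.  Each letter $b$ of $y$ contributes $(\nu + Ss)(b)$.  Each
        of the $|y| + 1$ stretches of deletions contributes $1 / (1 - d \cdot
        s)$.  Hence
        \[
            \sum_x W(y|x) \prod_{j} s_{x_j}
            \le \frac{\prod_j q_s(y_j)}{1 - d \cdot s}.
        \]
        For balanced $x$ we have $\prod_j s_{x_j} = e^{\pm o(\ell)} \prod_a
        s_a^{\ell/4}$, and (a) follows.

        (b) The domain of $s$ is bounded, and
        \[
            \frac{\ln Q_s(y)}{\ell} \ge K \ln \min_b \nu(b)
            - \frac{\ln (1 - d \cdot s)}{2} - \sum_a \frac{\ln s_a}{4}.
        \]
        The right side tends to infinity at the boundary of the domain.  The
        left side is bounded for fixed $s$.  This gives the compact set.

        Let $y$ contain $c_b$ copies of $b$.  Consider the step sequences
        with output $y$ that have $i_b$ insertions of $b$, $j_a$ deletions of
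        $a$, and $m_{ab}$ readings of $a$ as $b$.  Their length is $z
        \coloneqq |y| + \sum_a j_a$, and their number is
        \[
            \frac{z!}{|y|! \prod_a j_a!}
            \prod_b \frac{c_b!}{i_b! \prod_a m_{ab}!}.
        \]
        For $z = O(\ell)$, Stirling's formula shows that their total weight
        is $e^{\Phi + O(\ln \ell)}$, where
        \begin{multline*}
            \Phi \coloneqq \sum_b i_b \ln \frac{\nu(b) c_b}{i_b}
            + \sum_{a,b} m_{ab} \ln \frac{S(b|a) c_b}{m_{ab}} \\
            + |y| \ln \frac{z}{|y|} + \sum_a j_a \ln \frac{d(a) z}{j_a}.
        \end{multline*}
        We maximize this concave function over nonnegative reals subject to
        \[ i_b + \sum_a m_{ab} = c_b, \qquad j_a + \sum_b m_{ab} = \ell/4. \]

        Attach multipliers $\ln s_a$ to the second family of constraints.
        Maximizing over $i$ and $m$ gives $\sum_b c_b \ln (\nu + Ss)(b)$.
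        Maximizing over $j$ gives $-|y| \ln (1 - d \cdot s)$ if $d \cdot s <
        1$, and $+\infty$ otherwise.  So the dual function is $\ln Q_s(y)$.
        There is no duality gap, because the problem stays feasible and
        bounded when the four numbers $\ell/4$ are replaced by any positive
        numbers.  Hence $\max \Phi = \min_s \ln Q_s(y)$.

        Round an optimal $m$ down to integers, changing each entry by $O(1)$,
        and let $i$ and $j$ take up the slack.  We can arrange that the input
        has $\ell - 1$ letters, $\ell/4 + O(1)$ of each kind.  This changes
        $\Phi$ by $O(\ln \ell)$.  Finally, append the step ``delete $\A$''.
        The results are alignments from balanced strings to $y$, of total
        weight $e^{-O(\ln \ell)} \min_s Q_s(y)$.
    \end{IEEEproof}

\subsection{Evaluating the Permanent}

    Let $\kappa_0$ be the minimum in Theorem~\ref{thm:formula}.  For balanced
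    $y \in \Sigma^\ell$, we have $\min_s Q_s(y) = \kappa_0^\ell e^{\pm
    o(\ell)}$.  By Lemma~\ref{lem:noise}(b), some balanced $y$ has $W
    \one_\Bal(y) \ge \kappa^\ell e^{-o(\ell)}$.  So Lemma~\ref{lem:align}(a)
    gives $\kappa \le \kappa_0$.

    For the reverse inequality, take $y \in \Sigma^\ell$ with $\ell/4 + O(1)$
    letters of each kind, and take the steps chosen at the end of the last
    proof.  Keep the final step and put the others in a uniformly random
    order.  The output is then uniform among the rearrangements of $y$.  The
    input, apart from its last letter, is likewise uniform among its
    rearrangements.  Both sets have size $n / \ell^{O(1)}$, so the input and
    output are both typical with probability $1 - o(1)$.

    All these alignments have the same weight, and those with a given output
    weigh $\kappa_0^\ell e^{-o(\ell)}$ in total.  So some typical output $y'$
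    has $W \one_{A_0}(y') \ge \kappa_0^\ell e^{-o(\ell)}$.  Now
    Lemma~\ref{lem:noise}(a) gives $\kappa \ge \kappa_0$.

\subsection{The Symmetric Case}

    Put $v \coloneqq (1 - \iota)(1 - d)$.  The matrix $V/v$ is doubly
    stochastic, and $\det V = v ((1 - \iota - d) \delta)^3$.  Given $s$, put
    $\omega \coloneqq q_s - \nu$ and $u_b \coloneqq \nu(b) / q_s(b)$.  Let $u
    \in (0, 1)$ be the average of the $u_b$.  From \eqref{q} we get
    \[ \omega = \Bigl( v + d \sum_b \omega(b) \Bigr) \frac{V s}{v}. \]
    A doubly stochastic matrix does not decrease the product of the entries
    of a positive vector.  Also $\omega(b) / q_s(b) = 1 - u_b$ and $\omega(b)
    = \frac\iota4 (1/u_b - 1)$.  By Jensen's inequality,
    \[
        \prod_a \Bigl( \frac{q_s(a)}{s_a} \Bigr)^{1/4}
        \ge \frac{v + d \sum_b \omega(b)}{\prod_b (1 - u_b)^{1/4}}
        \ge \frac{v}{1 - u} + \frac{\iota d}{u}.
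    \]
    Equality holds when $s$ is constant, and constant vectors realize every
    $u \in (0, 1)$.  The minimum over $u$ is $(\sqrt v + \sqrt{\iota d})^2$.
    This proves \eqref{symmetric} and completes the proof of
    Theorem~\ref{thm:formula}.

    Since $\theta_s = \iota u$, the same computation gives
    \[
        \Gamma_* = \lvert \det V \rvert^{1/2} \Big/ \min_{0<u<1}
        \Bigl( \frac{v}{1 - u} + \frac{\iota d}{u} \Bigr) (1 - \iota u)^{5/4}.
    \]

\section{Frequency Coding without a Cutoff}                  \label{sec:full}

    In this section we prove Theorem~\ref{thm:full}.  Put $\iota \coloneqq
    \sum_b \nu(b)$.  By \eqref{q}, $0 < \theta_s \le \iota < 1$.  The product
    in the definition of $\Gamma_*$ tends to $0$ at the boundary of the
    domain of $s$.  So the maximum is attained, and $\Gamma_* > \Gamma$.

    View $\nu$ as the series $\sum_b \nu(b) b$, and put
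    \[ J \coloneqq (1 - \nu)^{-1} = 1 + \nu + \nu^2 + \dotsb. \]
    This series describes a stretch of insertions.  As $J = 1 + J\nu$,
    \begin{equation}
        w_a = J \cdot (d(a) + Sa) = d(a) + J \cdot Va.         \label{mobius}
    \end{equation}

\subsection{Removing the Insertions}

    We now compute the typical singular value of the whole channel, with all
    read lengths included.

    \begin{lemma}                                          \label{lem:mobius}
        Fix $s$ and put
        \[
            g(s) \coloneqq \lvert \det V \rvert^{1/2} (1 - \theta_s)^{-5/4}
            \prod_a \Bigl( \frac{s_a}{q_s(a)} \Bigr)^{1/4}.
        \]
        Then $\|WG\|_{Q_s}^2 = g(s)^\ell e^{\pm o(\ell)} \|G\|^2$ on a large
        subspace.
    \end{lemma}

    \begin{IEEEproof}
        Write $\theta \coloneqq \theta_s$ and $q(y) \coloneqq \prod_j
        q_s(y_j)$.  We work in the Hilbert space of series with the norm
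        $\|\cdot\|_q$, in which $\|\nu\|_q^2 = \theta$.  Extend $e_0
        \coloneqq \nu / \sqrt\theta$ to an orthonormal basis $e_0, e_1, e_2,
        e_3$ of the span of the four letters.  The words in $e_0, \dotsc,
        e_3$ form an orthonormal basis of the whole space.  Define
        \[
            f_0 \coloneqq J \cdot (e_0 - \sqrt\theta), \qquad
            f_i \coloneqq \sqrt{1 - \theta}\, J e_i \quad (i = 1, 2, 3).
        \]
        We claim that the series
        \begin{equation}
            \sqrt{1 - \theta}\, f_{i_1} f_{i_2} \dotsm f_{i_m} J,
            \qquad m \ge 0,                                     \label{basis}
        \end{equation}
        are orthonormal.

        Cut the index sequence at its nonzero entries $a_1, \dotsc, a_r$.
        Let $m_0, \dotsc, m_r$ be the lengths of the stretches of zeros
        before, between, and after them.  Then \eqref{basis} equals
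        \[
            \Psi_{m_0}(e_0)\, e_{a_1}\, \Psi_{m_1}(e_0) \dotsm
            e_{a_r}\, \Psi_{m_r}(e_0),
        \]
        where
        \[
            \Psi_m(z) \coloneqq \frac{\sqrt{1 - \theta}}{1 - \sqrt\theta z}
            \biggl( \frac{z - \sqrt\theta}{1 - \sqrt\theta z} \biggr)^m.
        \]
        These are the discrete Laguerre functions, and their coefficient
        sequences are orthonormal.  Indeed, the fraction in parentheses has
        modulus $1$ on the unit circle and vanishes at $\sqrt\theta$, while
        taking the inner product with $1 / (1 - \sqrt\theta z)$ evaluates a
        power series at $\sqrt\theta$.  Two series \eqref{basis} with
        different lists $a_1, \dotsc, a_r$ involve disjoint sets of words in
        the $e_i$.  For equal lists, their inner product is the product of
        the inner products of the $\Psi$'s.  This proves the claim.

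        Next, $f_0 + \sqrt\theta = (1 - \theta) J e_0$.  Expanding $Va$ in
        the basis $e_i$, we can rewrite \eqref{mobius} as
        \[ w_a = c_a + \sum_{i=0}^3 T_{ia} f_i \]
        for some numbers $c_a$, where
        \[
            T_{0a} = \frac{\langle e_0, Va \rangle_q}{1 - \theta}, \qquad
            T_{ia} = \frac{\langle e_i, Va \rangle_q}{\sqrt{1 - \theta}}
            \quad (i \ge 1).
        \]
        In particular,
        \[
            \lvert \det T \rvert = \lvert \det V \rvert (1 - \theta)^{-5/2}
            \prod_b q_s(b)^{-1/2}.
        \]

        So in the letters $f_0, \dotsc, f_3$ the sequencer makes no
        insertions.  More precisely, the coordinates of $\sqrt{1 - \theta}\,
        (WG) J$ in the system \eqref{basis} are the entries of $DG$, where
        $D$ is the letterwise map $a \mapsto c_a + Ta$.

        Multiplication by $\nu$ on the right has norm $\sqrt\theta < 1$.  So
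        multiplication by $J$ on the right is bounded and has a bounded
        inverse.  Thus $\|WG\|_q$ and $\|DG\|$ agree up to a constant factor.
        We finish by applying Lemma~\ref{lem:affine} and multiplying by
        $\prod_a s_a^{\ell/4}$.
    \end{IEEEproof}

\subsection{Well-Mixed Pools}

    Very long reads can be ignored.  Indeed, if $G$ is supported on $\Bal$,
    Cauchy--Schwarz gives
    \begin{equation}
        \sum_{|y| > K\ell} \frac{(WG)(y)^2}{W \one_\Bal(y)}
        \le \|G\|^2 \max_x \PP\{ |Y| > K\ell \mid x \}.          \label{tail}
    \end{equation}
    Piece lengths have geometric tails.  By the Chernoff bound, we can fix
    $K$ so that the maximum is at most $(\Gamma_* / e)^\ell$.

    For part (a), choose $s$ with $g(s) = \Gamma_*$.  Apply
    Proposition~\ref{pro:direct} with $A = \Bal$, with $\Omega$ the words of
    length at most $K\ell$, and with $Q = e^{o(\ell)} Q_s$ from
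    Lemma~\ref{lem:align}(a).  Its hypothesis holds with $g = \Gamma_*$, by
    Lemma~\ref{lem:mobius} and \eqref{tail}.  The resulting code is well
    mixed.

    For part (b), fix $\varepsilon > 0$.  Let $\mathcal S$ be a sufficiently
    fine finite net of the compact set in Lemma~\ref{lem:align}(b).  Then
    \[
        \frac{1}{W \one_\Bal(y)} \le e^{\varepsilon\ell + o(\ell)}
        \sum_{s \in \mathcal S} \frac{1}{Q_s(y)}
        \qquad \text{for } \ell/2 \le |y| \le K\ell.
    \]
    Intersect the subspaces of Lemma~\ref{lem:mobius} over $s \in \mathcal
    S$.  Impose that $G$ be supported on $\Bal$ and that $WG$ vanish on words
    shorter than $\ell/2$.  Together with \eqref{tail}, this gives
    \eqref{limited} for $A = \Bal$ and $g = e^\varepsilon \Gamma_*$.  We
    apply Proposition~\ref{pro:converse}(ii) and let $\varepsilon \to 0$.

\subsection{Arbitrary Pools}                            \label{sec:arbitrary}

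    It remains to prove part (c).  Let $|A| \ge n/\ell$.  There are far more
    than $n$ long reads, so we can no longer discard those at which $W
    \one_A$ is small.  Instead, we split the insertions into two rounds and
    apply Lemma~\ref{lem:noise} between the rounds.  In this subsection, the
    constants in $O(\cdot)$ are absolute.

    For $\lambda > 0$, let $I_\lambda$ be the letterwise map $b \mapsto (1 -
    \lambda\nu)^{-1} b$.  We need two identities:
    \begin{equation}
        I_\lambda I_{\lambda'} = I_{\lambda + \lambda'}, \qquad
        I_\lambda(y|x) = \lambda^{|y|-|x|} I_1(y|x).           \label{rounds}
    \end{equation}
    The second is clear.  The first holds because $I_\lambda I_{\lambda'} b$
    equals
    \[
        \bigl( 1 - \lambda' (1 - \lambda\nu)^{-1} \nu \bigr)^{-1}
        (1 - \lambda\nu)^{-1} b
        = \bigl( 1 - (\lambda + \lambda') \nu \bigr)^{-1} b.
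    \]

    Let $D$ be the letterwise map $a \mapsto d(a) + Va$, and put $\gamma
    \coloneqq \eta^{1/5}$.  By \eqref{mobius} and \eqref{rounds},
    \[ W = I_1 D = I_\gamma W', \qquad W' \coloneqq I_{1-\gamma} D. \]
    The map $W'$ is a standard sequencer of total probability less than $1$.
    Its parameters are $(1 - \gamma) \nu$, $d$, and $S + \gamma \nu d^\top$,
    and it has the same $V$.  Let $\kappa'$ be its value of $\kappa$.

    By Lemma~\ref{lem:noise}(b), $W' \one_A \ge \kappa'^\ell e^{-o(\ell)}$ on
    a set $\mathcal X$ that consists of all but $o(n)$ of the words with
    lengths in $(\ell - t, \ell]$.  Hence
    \[
        W \one_A(y) \ge \kappa'^\ell e^{-o(\ell)}
        \sum_{x \in \mathcal X} I_\gamma(y|x).
    \]
    By \eqref{rounds}, $I_1(y|x)^2 = I_\gamma(y|x) I_{1/\gamma}(y|x)$.
    Therefore
    \begin{equation}
        \sum_{x \in \mathcal X} \sum_y \frac{I_1(y|x)^2}{W \one_A(y)}
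        \le \kappa'^{-\ell} e^{o(\ell)} \sum_{\ell-t < m \le \ell} Z_m,
                                                                   \label{hs}
    \end{equation}
    where
    \[ Z_m \coloneqq \sum_y \max_{x \in \Sigma^m} I_{1/\gamma}(y|x). \]

    Because $I_{1/\gamma}$ is letterwise, $Z_{m+m'} \le Z_m Z_{m'}$.  Put $j
    \coloneqq \lceil \eta^{-2/5} \rceil$ and $\tau \coloneqq Z_j^{1/j} / 4$.
    The right side of \eqref{hs} is then at most $n (\tau/\kappa')^\ell
    e^{o(\ell)}$.  The left side is the sum of the squared singular values of
    $I_1$, as a map from $\RR^{\mathcal X}$ to the norm
    $\|\cdot\|_{W\one_A}$.  So all but $n/\ell$ of these squares are at most
    $(\tau/\kappa')^\ell e^{o(\ell)}$.

    Take $G$ in the subspace of Lemma~\ref{lem:affine}.  Impose that $DG$ be
    supported on $\mathcal X$ and orthogonal to the exceptional singular
    vectors.  This gives \eqref{limited}, uniformly in $A$, with
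    \begin{equation}
        g = \Gamma \cdot \tau \cdot \kappa / \kappa'.             \label{gap}
    \end{equation}
    We finish by estimating the last two factors.

    For $\tau$, put $u \coloneqq \iota/\gamma \le \eta^{4/5}$, so that $ju
    \le 1/2$ for small $\eta$.  Words $y$ of length $j$ contribute $4^j$ to
    $Z_j$.  If $|y| = j + 1$, the positions whose removal yields a given $x$
    lie in one run of equal letters of $y$.  The longest run has average
    length $O(\ln j)$, so these words contribute $O(4^j u \ln j)$.  For
    longer words we bound the maximum over $x$ by the sum.  They contribute
    at most
    \[ 4^j \sum_{i \ge 2} \tbinom{j+i-1}{i} u^i = O(4^j j^2 u^2). \]
    Altogether,
    \[
        \ln \tau \le O\Bigl( \frac{u \ln j}{j} + j u^2 \Bigr)
        = O\bigl( \eta^{6/5} \ln(1/\eta) \bigr).
    \]

    For $\kappa / \kappa'$, define
    \[
        \psi(z) \coloneqq \min_s \frac14 \sum_a \ln \frac{1}{s_a}
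        \Bigl( e^z \nu(a) + \frac{(Vs)(a)}{1 - d \cdot s} \Bigr).
    \]
    By Section~\ref{sec:formula}, $\ln \kappa = \psi(0)$ and $\ln \kappa' =
    \psi(\ln(1 - \gamma))$.  Each parenthesis is a power series in $e^z$ and
    $s$ with nonnegative coefficients.  So the objective is jointly convex in
    $(z, \ln s)$, and $\psi$ is convex.

    Keeping only the diagonal of $V$ shows that $\psi(0) \ge \ln(1 - \eta)$.
    Taking $s_a = 1/4$ and using the AM--GM inequality shows that $\psi(1)
    \le \ln (e\eta + 1/(1 - \eta))$.  By convexity,
    \[
        \ln \frac{\kappa}{\kappa'}
        \le \lvert \ln(1 - \gamma) \rvert \, (\psi(1) - \psi(0))
        = O(\eta^{6/5}).
    \]
    We insert both estimates into \eqref{gap} and apply
    Proposition~\ref{pro:converse}(i).  This completes the proof of
    Theorem~\ref{thm:full}.

\section{Conclusion}

    We determined how many bits frequency coding stores, up to $o(\ell)$ per
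    string, for every regular sequencer with a cutoff.  For the standard
    insertion--deletion--substitution channel the answer is explicit.  For
    that channel without a cutoff, we found the answer for well-mixed codes,
    and the first-order penalty for all codes.  We do not know whether codes
    that are not well mixed can beat $\Gamma_*$.  It would also be useful to
    reduce the decoding cost from $O(4^\ell N)$ to nearly linear in $N$, and
    to allow errors that depend on neighboring nucleotides.

\end{document}
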